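# A SHORT PROOF OF HÖLDER STABILITY FOR STOCHASTIC PROGRAMS WITH STRONGLY CONVEX EXPECTED RECOURSE

Claude

*Autonomous unpublished manuscript*

We consider stochastic programs with complete linear recourse, random right-hand side, convex quadratic first-stage costs and polyhedral constraints. Römisch and Schultz proved that the solution set is Hölder continuous with exponent 1/2, from the $L_1$-Wasserstein metric to the Hausdorff distance, at every distribution for which this set is nonempty and bounded and the expected recourse is strongly convex near the optimal tenders. We give a short, self-contained proof. One exchange argument for nearest points replaces the abstract perturbation theory, the representation of solution sets and the appeal to Hoffman's theorem. The proof needs neither boundedness of the solution set nor smallness of the perturbation, the bound becoming linear for large perturbations.

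Keywords: Stochastic programs with recourse, optimal solution sets, Wasserstein metric, strong convexity.

## 1. Introduction

The distribution entering a stochastic program is usually an estimate or a discretization of the true one, and one wants to know how far this moves the optimal decisions. If the solution is not unique, the question has two parts: every perturbed solution should be near an original one, and every original solution should be near a perturbed one. Römisch and Schultz [8, theorem 2.7] answered both for complete linear recourse with random right-hand side, convex quadratic first-stage costs and polyhedral constraints. Assuming a nonempty bounded solution set $\psi(\mu)$ and local strong convexity of the expected recourse, they proved
$$d_H(\psi(\mu),\psi(\nu))\le L^*\,W_1(\mu,\nu)^{1/2}$$
for all $\nu$ close to $\mu$. This is the main result of [8] on solution sets, and it is our subject. The other two theorems of [8] (2.4 and 3.2) apply an abstract result of Klatte to optimal values and upper semicontinuity. They are neither used nor reproved here.

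In section 2, we bound the distance from a solution of one problem to a level set of another by a seminorm that measures the curvature of the objective. In section 3, we bound this seminorm by a midpoint inequality. The existence of perturbed solutions and both halves of the Hausdorff estimate follow at once.

We add some comments on earlier proofs. The proof in [8] extends the case of linear costs treated in [9] and has four steps:

1. An abstract perturbation lemma controls the directions in which the objective is curved.
2. An orthogonal projection represents each solution set as a union of polyhedral fibres.
3. The linear part of the costs is estimated, using Lipschitz continuity of the optimal value and upper semicontinuity of the solution set, both established beforehand.
4. Hoffman's theorem [5] compares the fibres.

Later treatments [4,10] split the program into a problem in the tender variable and a parametric quadratic program. They rely on the Hausdorff Lipschitz continuity of the solution sets of the latter, which Klatte and Thiere [6] derive from Hoffman's theorem. Arguments by quadratic growth (cf. [11], and [7] for growth obtained from Hoffman's theorem) address only the first of the two parts above. The extension to risk-averse models in [1] refers back to the proof in [8].

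The devices used below have known sources. The midpoint inequality is the one in [8]. Moving two feasible points towards each other along a sign-compatible vector is the proximity argument of Cook, Gerards, Schrijver and Tardos [2]. Sign compatibility is combined with a minimal-norm choice to prove a Hoffman bound in [3, section 3], and compactness on finitely many cones goes back to [5]. Our contribution is to apply these devices directly to level sets of the nonlinear objectives, rather than to polyhedral fibres. The linear costs then need no estimate, and no result on error bounds or parametric optimization has to be quoted.

## 2. Nearest points in level sets of recourse problems

We adopt the setting of [8, theorem 2.7]. Norms are Euclidean. Let $\mathcal M_1$ be the set of Borel probability measures on $\mathbb R^s$ with finite first moment. For $\mu,\nu\in\mathcal M_1$, the distance $W_1(\mu,\nu)$ is the infimum of $\int\|z-\tilde z\|\,\eta(dz,d\tilde z)$ over all probability measures $\eta$ with marginals $\mu$ and $\nu$.

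Let $W$ be an $s\times s_1$ matrix with $W(\mathbb R^{s_1}_+)=\mathbb R^s$, and let $q\in\mathbb R^{s_1}$ be such that $\{\pi: W^{\mathsf T}\pi\le q\}\neq\emptyset$. By linear programming duality,
$$h(\xi):=\min\{q^{\mathsf T}y: Wy=\xi,\ y\ge0\}=\max\{\pi^{\mathsf T}\xi: W^{\mathsf T}\pi\le q\}$$
is finite for all $\xi\in\mathbb R^s$. Hence the dual feasible set is bounded, and $h$ is convex and Lipschitzian with some constant $L_h>0$. For $\nu\in\mathcal M_1$ put
$$Q_\nu(\zeta):=\int h(z-\zeta)\,\nu(dz),\qquad F_\nu(x):=x^{\mathsf T}Hx+c^{\mathsf T}x+Q_\nu(Ax).$$
Here $H$ is a symmetric positive semidefinite $m\times m$ matrix, $c\in\mathbb R^m$, and $A$ is an $s\times m$ matrix. The vector $Ax$ is called the tender. Given a nonempty polyhedron $C=\{x\in\mathbb R^m: Dx\le b\}$, we write $\psi(\nu)$ for the solution set of
$$\mathbf P(\nu)\qquad \min\{F_\nu(x): x\in C\}.$$

Each $F_\nu$ is finite and convex, hence continuous. Integrating $h(z-Ax)-h(\tilde z-Ax)$ with respect to $\eta$ and taking the infimum over $\eta$ gives
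$$|F_\mu(x)-F_\nu(x)|\le L_hW_1(\mu,\nu)\qquad(x\in\mathbb R^m).\tag{2.1}$$

A *level set* of $\mathbf P(\nu)$ is a nonempty set of the form $\{x\in C: F_\nu(x)\le a\}$, $a\in\mathbb R$. Level sets are closed and convex, and $\psi(\nu)$ is one of them if it is nonempty. We introduce the seminorm
$$N(v):=\big(v^{\mathsf T}Hv+\|Av\|^2\big)^{1/2}.$$
If $N(v)=0$, then $Hv=0$ and $Av=0$. So all objectives are affine along $v$, with the same slope:
$$F_\nu(x\pm v)=F_\nu(x)\pm c^{\mathsf T}v\qquad(x\in\mathbb R^m,\ \nu\in\mathcal M_1,\ N(v)=0).\tag{2.2}$$

**PROPOSITION 2.1**

There is a constant $\gamma>0$, depending only on $A$, $D$ and $H$, with the following property. If $\sigma,\tau\in\mathcal M_1$, $x\in\psi(\sigma)$, and $y$ is the point nearest to $x$ in a level set of $\mathbf P(\tau)$, then
$$\|y-x\|\le\gamma N(y-x).$$

*Proof*

Let $\Lambda$ consist of the linear forms given by the rows of $D$ and the $m$ coordinate forms. For $w\in\mathbb R^m$, the set
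$$K(w):=\{v\in\mathbb R^m:\ \operatorname{sign}\ell(v)\in\{0,\operatorname{sign}\ell(w)\}\text{ for all }\ell\in\Lambda\}$$
is a closed cone containing $w$, and there are only finitely many such cones. Take the union of those on which $N$ vanishes only at the origin. Its unit vectors form a compact set on which $N>0$, so there is $\gamma>0$ with $\|v\|\le\gamma N(v)$ throughout the union. It therefore suffices to show that $N$ vanishes on $K(y-x)$ only at the origin.

Suppose that $0\ne v\in K(y-x)$ and $N(v)=0$. After multiplying $v$ by a small positive number, $\ell(v)$ lies between $0$ and $\ell(y-x)$ for every $\ell\in\Lambda$. Then $\ell(x+v)$ and $\ell(y-v)$ lie between $\ell(x)$ and $\ell(y)$. For the rows of $D$, this shows that $x+v$ and $y-v$ belong to $C$. For the coordinate forms, since $v\neq0$, it shows that $y-v$ is strictly nearer to $x$ than $y$ is.

As $x$ is optimal for $\mathbf P(\sigma)$, (2.2) gives $c^{\mathsf T}v=F_\sigma(x+v)-F_\sigma(x)\ge0$. Hence
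$$F_\tau(y-v)=F_\tau(y)-c^{\mathsf T}v\le F_\tau(y).$$
Thus $y-v$ belongs to the level set, contrary to the choice of $y$. $\square$

## 3. Stability of optimal solution sets

As in [8], $Q_\mu$ is called strongly convex on a convex set $V\subset\mathbb R^s$ if, for some $\kappa>0$,
$$Q_\mu(\lambda\zeta+(1-\lambda)\tilde\zeta)\le\lambda Q_\mu(\zeta)+(1-\lambda)Q_\mu(\tilde\zeta)-\kappa\lambda(1-\lambda)\|\zeta-\tilde\zeta\|^2$$
for all $\zeta,\tilde\zeta\in V$ and $\lambda\in[0,1]$. We may assume $\kappa\le1$. The Hausdorff distance is denoted by $d_H$.

**THEOREM 3.1**

In the setting of section 2, fix $\mu\in\mathcal M_1$ with $\psi(\mu)\ne\emptyset$, and suppose that $Q_\mu$ is strongly convex on an open convex set $V\supset A(\psi(\mu))$. Then there is $L^*>0$ such that, for every $\nu\in\mathcal M_1$, the set $\psi(\nu)$ is nonempty and
$$d_H(\psi(\mu),\psi(\nu))\le L^*\max\{W_1(\mu,\nu)^{1/2},\,W_1(\mu,\nu)\}.$$
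In particular, $d_H(\psi(\mu),\psi(\nu))\le L^*W_1(\mu,\nu)^{1/2}$ whenever $W_1(\mu,\nu)<1$, which is the assertion of [8, theorem 2.7].

*Proof*

For $x\in\psi(\mu)$ and $u\in C$ with $Au\in V$, optimality and strong convexity give
$$F_\mu(x)\le F_\mu\big(\tfrac12(x+u)\big)\le\tfrac12F_\mu(x)+\tfrac12F_\mu(u)-\tfrac{\kappa}{4}N(u-x)^2,$$
whence
$$\kappa N(u-x)^2\le2\big(F_\mu(u)-F_\mu(x)\big).\tag{3.1}$$
Taking $u\in\psi(\mu)$ shows that $A(\psi(\mu))$ is a single point. Choose $\rho>0$ such that the closed ball of radius $\rho$ around this point lies in $V$. Given $\nu\in\mathcal M_1$, put
$$\varepsilon:=4L_hW_1(\mu,\nu)/\kappa,\qquad r:=\max\{\varepsilon^{1/2},\varepsilon/\rho\}.$$
We claim that
$$N(y-x)\le r\quad\text{whenever }x\in\psi(\mu),\ y\in C,\ F_\nu(y)\le F_\nu(x).\tag{3.2}$$
We may assume $n:=N(y-x)>0$. Put $t:=\min\{1,\rho/n\}$ and $u:=x+t(y-x)\in C$. Then $\|Au-Ax\|\le tn\le\rho$, so $Au\in V$. By (3.1), convexity of $F_\mu$ and (2.1),
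$$\kappa t^2n^2\le2\big(F_\mu(u)-F_\mu(x)\big)\le2t\big(F_\mu(y)-F_\mu(x)\big)\le4tL_hW_1(\mu,\nu).$$
Thus $\min\{n^2,\rho n\}=tn^2\le\varepsilon$, which proves (3.2).

Now let $x\in\psi(\mu)$. In any level set of $\mathbf P(\nu)$, the point $y$ nearest to $x$ satisfies $F_\nu(y)\le F_\nu(x)$, since either $y=x$ or $F_\nu(x)$ exceeds the level. By proposition 2.1 and (3.2), $\|y-x\|\le\gamma r$. So the compact set $\{y\in C:\|y-x\|\le\gamma r\}$ meets every level set of $\mathbf P(\nu)$, and a minimizer of $F_\nu$ over this set minimizes $F_\nu$ over $C$. Hence $\psi(\nu)$ contains a point within distance $\gamma r$ of $x$.

Conversely, let $y\in\psi(\nu)$, and let $x$ be the point nearest to $y$ in the level set $\psi(\mu)$ of $\mathbf P(\mu)$. Again $F_\nu(y)\le F_\nu(x)$. Proposition 2.1, with the roles of the two points exchanged, and (3.2) give $\|y-x\|\le\gamma r$.

Therefore $d_H(\psi(\mu),\psi(\nu))\le\gamma r$. Since $\gamma$, $\kappa$, $\rho$ and $L_h$ do not depend on $\nu$, the theorem follows. $\square$

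*Remark 3.2*

Neither term of the maximum can be omitted. The exponent $1/2$ is optimal for small perturbations by [8, remark 2.9]. For large ones, take $m=s=1$, $H=0$, $c=0$, $A=1$, $C=\mathbb R$, $h(\xi)=|\xi|$, and let $\mu$ be uniform on $[-1/2,1/2]$. Then $Q_\mu(\zeta)=\zeta^2+1/4$ on this interval and $\psi(\mu)=\{0\}$. The translate $\nu$ of $\mu$ by $a\in\mathbb R$ has $\psi(\nu)=\{a\}$ and $W_1(\mu,\nu)=|a|$.
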